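# The Approximation Threshold of Logit-Based Product Design under Log-Concave Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logit-based share-of-choice product design, a firm sets binary attributes to maximize the expected fraction of customers who buy. With arbitrary customer types, the problem admits no useful approximation. We determine its approximation threshold when partworths follow an arbitrary log-concave distribution, a class that contains the multivariate normal models of conjoint analysis. Let $F^*(c)$ be the best share available when every partworth is scaled by $c$. For $c=\sqrt{2/\pi}\approx0.798$, we give an algorithm that attains essentially $F^*(c)/e$ for every log-concave population, and essentially $\min\{F^*(c),1/2\}$ for every symmetric one. It runs in polynomial time for each fixed accuracy and target share, with no restriction on the covariance matrix or on the size of the partworths. The constant is sharp: for any larger $c$, attaining any constant fraction of $F^*(c)$ is NP-hard, even for normal populations. Without log-concavity, this is NP-hard for every $c>0$. When the partworths are uncorrelated, though possibly dependent, we obtain an additive approximation scheme for the true optimum.

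## 1. Introduction

Suppose that a firm must decide which of $n$ features to build into a new product. Each customer attaches a partworth to each feature, and buys with a probability that is a logistic function of total utility. Which features give the largest market share? This is the logit-based share-of-choice product design (SOCPD) problem.

Akchen and Mišić (2021) formulate this problem for finitely many customer types and solve it by mixed-integer conic programming. They prove that it is NP-hard to approximate within $n^{1-\epsilon}$, and their approximation algorithm takes time exponential in the number of types.

These results leave open the case that arises most often in practice. A hierarchical Bayesian study produces hundreds or thousands of types, so their number cannot be treated as a constant. However, the types are not adversarial. They are modeled as draws from a unimodal distribution, usually a normal one. How well can a product be designed for such a population, and does the answer depend on normality?

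Two difficulties arise. First, when the average customer prefers the outside option, the firm benefits from polarizing the market. Even for normal tastes, this means maximizing a convex function over the cube. Second, outside the normal family, share is not determined by the mean and variance of utility. The design with the largest variance may have bounded utility and almost no buyers, while another has an exponential tail and many.

In this paper, we show that the first difficulty sets the approximation threshold, and that for log-concave populations the second does not move it. Our contributions are as follows.

1. **Hardness.** We compare a design with the best design for a market whose partworths are scaled by $c$. For $c>\sqrt{2/\pi}$, no constant fraction of this benchmark can be guaranteed, even for normal populations. For general mixtures, the same holds for every $c>0$ (Theorem 1).
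2. **A matching algorithm.** At $c=\sqrt{2/\pi}$, we attain essentially a fraction $1/e$ of the benchmark for every log-concave population. For symmetric populations, we attain essentially the whole benchmark up to a share of one half, and this cap is necessary (Theorem 2).
3. **An approximation scheme.** For log-concave populations with uncorrelated partworths, we find a design within $\epsilon$ of the optimal share in time $n^{\mathrm{poly}(1/\epsilon)}$ (Theorem 3).

Section 2 reviews related work. Section 3 defines the model and states the hardness results. Section 4 presents the algorithms, and Section 5 concludes. The proofs are in the electronic companion.

## 2. Literature Review

We draw on four lines of work.

**Product design.** Heuristics and exact methods for the first-choice problem include those of Kohli and Krishnamurti (1987) and Camm et al. (2006). The closest paper to ours is Akchen and Mišić (2021). Log-concave heterogeneity was developed as a model of demand by Caplin and Nalebuff (1991), whose mean voter theorem has the same source as our factor $1/e$. We know of no earlier approximation guarantee for product design under this model.

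**Threshold probabilities.** Li and Yuan (2013) and De (2018) give approximation schemes for problems involving sums of independent random variables. Our partworths are dependent. For symmetric log-concave coefficients, linear chance constraints at levels above one half are convex (Lagoa et al. 2005; see also Meyer and Reisner 1991). We use this fact on the other side of one half, where it makes our problem one of convex maximization.

**Semidefinite rounding.** Nesterov (1998) approximates the maximum of a Euclidean norm over the cube within $\sqrt{2/\pi}$, and Briët et al. (2017) prove this optimal. These results settle the case of mean-zero normal partworths with a fixed intercept, and our lower bound is a short deduction from the latter. Our main work is to reach the same constant for all log-concave distributions. We use mean-preserving rounding in the manner of Raghavendra and Tan (2012), and a search related to subspace enumeration (Arora et al. 2010).

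**Log-concave distributions.** Klartag (2007) shows that most projections of an isotropic log-concave vector are nearly normal. An optimal design may be one of the exceptions, so we must be able to search for them. We rely on the Kannan–Lovász–Simonovits inequality, recently proved by Bizeul et al. (2026) using a criterion of Song and Zhang; see also Balasubramanian and Kasiviswanathan (2026). Bizeul et al. also bound cumulant tensors. Our Lemma EC.2 is a variant of their bound, proved by iterating the Poincaré inequality as in Kothari and Steinhardt (2017). We borrow random tensor contractions from Ma et al. (2016), and the passage from cumulants to tails from Saulis and Statulevičius (1991).

## 3. Model

### 3.1. Problem definition

A *design* is a vector $a\in\{-1,1\}^n$. A customer has an intercept $\beta_0$ and partworths $\beta_1,\dots,\beta_n$. We call the distribution of $\beta=(\beta_0,\dots,\beta_n)$ the *population*. With $\sigma(u)=e^u/(1+e^u)$, the share and its optimum are

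$$F(a)=\mathbb E\,\sigma\Big(\beta_0+\sum_{i=1}^n\beta_ia_i\Big),\qquad F^*=\max_{a\in\{-1,1\}^n}F(a).$$

The population is *log-concave* if it has a log-concave density on some affine subspace. It is *symmetric* if $\beta-\mathbb E\beta$ and its negative have the same distribution. Passing between this coding and the usual $\{0,1\}$ coding preserves these properties, as well as uncorrelatedness of the partworths.

For $0<c\le1$, our benchmark is

$$F^*(c)=\max_{y\in[-c,c]^n}F(y).$$

This is the optimal share when every partworth is multiplied by $c$, the intercept is unchanged, and fractional designs are allowed.

An algorithm receives the mean and covariance of $\beta$ and may draw independent customers. We count real arithmetic operations. Our convex programs need only inverse-polynomial accuracy, and we write their solutions as if exact. Throughout, $C$ denotes a universal constant that may change from line to line, and $\mathrm{poly}(B)$ denotes a quantity at most $CB^C$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letter $G$ denotes an independent standard normal variable.

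It is convenient to absorb the logit error into the intercept. Let $\zeta$ be an independent standard logistic variable. For a log-concave population, the vector $(\beta_0+\zeta,\beta_1,\dots,\beta_n)$ is log-concave. Its coordinates can therefore be written as $\mu_i+b_i\cdot X$, where $X\in\mathbb R^r$ is log-concave, $r\le n+1$, and $X$ is *isotropic* (mean zero and identity covariance). With $\Theta=[b_1,\dots,b_n]$,

$$F(a)=\mathbb P\big(\mu(a)+\theta(a)\cdot X\ge0\big),\qquad \mu(a)=\mu_0+\sum_i\mu_ia_i,\qquad\theta(a)=b_0+\Theta a.\tag{1}$$

### 3.2. Complexity

Let $c_0=\sqrt{2/\pi}$.

**Theorem 1.**

*(a) For every $c>c_0$ and $\alpha>0$, there is $p>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds a design with $F(a)\ge\alpha p$ for every normal population with $F^*(c)\ge p$.*

*(b) For arbitrary finite mixtures of customer types, the conclusion of (a) holds for every $c>0$.*

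*(c) For every $\epsilon\in(0,1/4)$, it is NP-hard to distinguish normal populations with $F^*\ge1-\epsilon$ from those with $F^*\le1/2+\epsilon$, even when $F(0)\ge 1-\epsilon$.*

Part (a) with $c=1$ explains why a scaled benchmark is needed: even the normal model has no constant-factor approximation. Part (b) shows that scaling does not help without an assumption on the population. Part (c) rules out guarantees above a share of one half.

## 4. Approximation Algorithms

### 4.1. Performance guarantees

Our main result matches Theorem 1(a).

**Theorem 2.** *There is a randomized algorithm that, given a log-concave population, $\epsilon\in(0,1)$ and a target $0<p\le F^*(c_0)$, returns with probability at least $2/3$ a design $a$ such that*

$$F(a)\ge(1-\epsilon)\,p/e.$$

*If the population is symmetric, then $F(a)\ge(1-\epsilon)\min\{p,1/2\}$. The running time is $(2n)^{\mathrm{poly}(\Lambda/\epsilon)}$, where*

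$$\Lambda=\min\big\{1/p,\ \log(e/p)+|\mathbb E\beta_0|\big\}.$$

The running time is polynomial for fixed $p$ and $\epsilon$, whatever the scale of the parameters. It is quasi-polynomial for inverse-polynomial shares if the mean intercept is polylogarithmic. If $F^*(c_0)$ is unknown, one can try decreasing values of $p$.

Correlation between partworths is the only reason for the losses in Theorem 2.

**Theorem 3.** *If the population is log-concave and $\beta_1,\dots,\beta_n$ are uncorrelated, a design with $F(a)\ge F^*-\epsilon$ can be found with probability at least $2/3$ in time $(2n)^{\mathrm{poly}(1/\epsilon)}$. The intercept may be correlated with the partworths.*

Both algorithms search for a vector $h$ such that the random part of the benchmark's utility behaves like $h\cdot X$ plus independent normal noise. They then construct a design that reproduces $h$ and supplies the same amount of noise. The next two subsections give these two steps. In both, $B$ is an even integer larger than a sufficiently large universal constant $B_0$.

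### 4.2. Searching for non-normal directions

Call a pair $h,w\in\mathbb R^r$ *regular* if

$$\mathbb P\big((h+w)\cdot X\ge t\big)\le\Big(1+\frac1B\Big)\,\mathbb P\Big(h\cdot X+|w|G\ge t-\frac2B\Big)+2e^{-B}\quad\text{for all }t.\tag{2}$$

If a pair is not regular, we can make progress toward $h+w$ without knowing $w$.

**Proposition 1.** *There is $\eta_0\ge1/\mathrm{poly}(B)$ with the following property. Given $h$ with $|h|\le B$, one can generate a random list of unit vectors in time $(2n)^{\mathrm{poly}(B)}$. For each $w$ such that $|w|\le B$ and $(h,w)$ is not regular, the list contains, with probability at least $1/2$, a vector $u$ with $|u\cdot w|\ge\eta_0$.*

The list is built from the cumulants of $X$ conditioned on slabs orthogonal to $h$. A failure of (2) may leave only an exponentially small trace in a cumulant of high order. Lemma EC.3 converts that trace into an inverse-polynomial correlation with $w$.

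### 4.3. Rounding

Let $q_p(\theta,v)$ be the upper $p$-quantile of $\theta\cdot X+\sqrt v\,G$, that is, the largest $t$ that this variable reaches with probability at least $p$. Let

$$\bar q_p(\theta,v)=\frac1p\int_0^pq_s(\theta,v)\,ds$$

be the mean of the corresponding upper tail.

**Proposition 2.** *Let $e^{-B}\le p\le1-1/e$. Let $\Psi=\bar q_p$; if $X$ is symmetric and $p\le1/2$, one may instead take $\Psi=q_p$. Suppose that $|\theta(a)|\le B$ for all designs, and that $(m,Q)$ satisfies*

$$Q\succeq0,\qquad m_i^2+Q_{ii}\le2/\pi\quad(i=1,\dots,n).\tag{3}$$

*If $\rho=\Theta Q\Theta^\top\preceq\eta I$, then one can efficiently sample a design $a$ with $\mathbb Ea=m$ and*

$$\mathbb E\,\Psi(\theta(a),0)\ge\Psi(\theta(m),\operatorname{tr}\rho)-1/B-\mathrm{poly}(B)\sqrt\eta.$$

*The sampling rule depends only on $(m,Q)$.*

Thus variance that is spread over many directions is worth as much as independent normal noise. The reason is that quantiles of a log-concave vector nearly satisfy the heat equation (Lemma EC.5).

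### 4.4. The algorithm for Theorem 2

Let $B$ be the smallest even integer above $\max\{B_0,100\Lambda^2/\epsilon\}$. Let $R=24/\epsilon$, and let $\eta\le\eta_0$ be a sufficiently small inverse power of $B$.

1. If some design has $\mu(a)\ge0$, return it. Otherwise divide all $\mu_i$ and $b_i$ by $|\mu_0|$, which leaves (1) unchanged.
2. Use Nesterov's algorithm to find a design for which $|\theta(a)|$ is at least half its maximum. If $|\theta(a)|\ge R/2$, return it.
3. Grow a tree of vectors from the root $h=0$ to depth $\lceil R^2/\eta^2\rceil$, discarding nodes with $|h|>2R$. At each node $h$:
   - Form a list by repeated use of Proposition 1.
   - For all $\hat\mu,\hat\tau\in\eta\mathbb Z\cap[-B^2,B^2]$, solve
   $$\min\ \|S\|\quad\text{subject to (3)},\quad\mu(m)\ge\hat\mu,\quad\operatorname{tr}S\ge\hat\tau,\tag{4}$$
   where $S=(\theta(m)-h)(\theta(m)-h)^\top+\Theta Q\Theta^\top$. This is a semidefinite program in $(m,\,Q+mm^\top)$. Skip it if it is infeasible.
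   - If the value is at most $\eta$, sample $\mathrm{poly}(B)$ candidate designs by Proposition 2. Otherwise, duality gives $W\succeq0$ with $\operatorname{tr}W=1$ and $\langle W,S\rangle>\eta$ for all feasible $S$. Add an orthonormal eigenbasis of $W$ to the list.
   - Create the children $h\pm\eta u$ for every $u$ in the list.
4. Estimate the share of each candidate to within $\epsilon p/20$ by sampling, and return the best.

## 5. Conclusions

We have shown that logit-based product design has the same approximation threshold, $\sqrt{2/\pi}$, over all log-concave populations as over normal ones. The obstacle to efficient optimization is correlation between partworths. Other forms of dependence can be handled to any accuracy.

The exponents in our running times are large, so the results describe what is computable and do not compete with conic solvers in practice. We do not know whether the factor $1/e$ is optimal for asymmetric populations. It would also be valuable to find the threshold for multi-level attributes and for constrained design spaces.

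## References

- Akchen İ, Mišić VV (2021). Exact logit-based product design. arXiv:2106.15084.
- Arora S, Barak B, Steurer D (2010). Subexponential algorithms for unique games and related problems. *FOCS*.
- Balasubramanian K, Kasiviswanathan S (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
- Bizeul P, Klartag B, Lehec J (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- Bobkov S (1996). Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.*
- Bobkov S (2010). Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields*.
- Briët J, Regev O, Saket R (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.*; arXiv:1412.4413.
- Camm J, Cochran J, Curry D, Kannan S (2006). Conjoint optimization. *Management Sci.*
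- Caplin A, Nalebuff B (1991). Aggregation and social choice; Aggregation and imperfect competition. *Econometrica*.
- Carbery A, Wright J (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
- Chan SO (2016). Approximation resistance from pairwise-independent subgroups. *J. ACM*.
- De A (2018). Boolean function analysis meets stochastic optimization. *SODA*.
- Feige U (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*
- Klartag B (2007). A central limit theorem for convex sets. *Invent. Math.*
- Kohli R, Krishnamurti R (1987). A heuristic approach to product design. *Management Sci.*
- Kothari P, Steinhardt J (2017). Better agnostic clustering via relaxed tensor norms. Preprint.
- Lagoa C, Li X, Sznaier M (2005). Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optim.*
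- Li J, Yuan W (2013). Stochastic combinatorial optimization via Poisson approximation. *STOC*.
- Lovász L, Vempala S (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*.
- Ma T, Shi J, Steurer D (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.
- Meyer M, Reisner S (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata*.
- Nesterov Y (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*
- Raghavendra P, Tan N (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Saulis L, Statulevičius V (1991). *Limit Theorems for Large Deviations*. Kluwer.
- Tropp J (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*

---

# Electronic Companion: Omitted Proofs

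## EC.1. Proof of Theorem 1

**Part (a).** It is NP-hard to approximate $\mathrm{OPT}=\max_{a\in\{-1,1\}^n}|Aa|$ within any constant factor greater than $c_0$ (Briët et al. 2017, Theorem 1.3).

Choose $\gamma\in(0,1)$ with $c(1-\gamma)/(1+\gamma)>c_0$, and let $k$ be a large constant. By trying polynomially many values, we may assume that we have $t$ with $t\le c\,\mathrm{OPT}\le(1+\gamma)t$. Take the intercept $-k^3$ and the partworths $(k^2/t)A^\top g$, where $g$ is a standard normal vector. Then

$$F(y)=\mathbb P\big(|Ay|\,G/t+\zeta/k^2\ge k\big).$$

Hence $F^*(c)\ge p:=\mathbb P(G\ge k)/2$. On the other hand, if $|Aa|\le(1-\gamma)t$, then for large $k$,

$$F(a)\le\mathbb P\Big(G\ge\frac{1-\gamma/2}{1-\gamma}\,k\Big)+e^{-\gamma k^3/2}<\alpha p.$$

A design with share at least $\alpha p$ therefore approximates $\mathrm{OPT}$ within $c(1-\gamma)/(1+\gamma)>c_0$.

**Part (b).** Let $k+1\ge4$ be a power of two, and let $\mathcal H\subset\{-1,1\}^k$ be the Hadamard code, which has $k+1$ words. Chan (2016) proves that, for every $\delta>0$, it is NP-hard to distinguish the following cases for a collection of $k$-tuples of literals:

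- Some assignment places a $1-\delta$ fraction of the tuples in $\mathcal H$.
- Under every assignment, the value of a random tuple is within total variation distance $\delta$ of uniform.

Create one equally weighted type for each tuple $(\ell_1,\dots,\ell_k)$ and each $z\in\mathcal H$, with utility $\sum_jz_j\ell_j(a)-ck/2$. In the first case, scaling the assignment by $c$ gives $F^*(c)\ge p:=1/(4(k+1))$, provided $\delta\le1/2$. In the second case, Hoeffding's inequality gives

$$F^*\le e^{-c^2k/32}+\delta+e^{-ck/4}.$$

This is below $\alpha p$ for large $k$ and small $\delta$.

**Part (c).** Given a partition instance with integers $s_1,\dots,s_n$, use the utility $M+M^2G\sum_is_ia_i$. Both the point $0$ and any perfect partition have share $\sigma(M)$. For any other design, the variable $\zeta+M^2G\sum_is_ia_i$ is symmetric with density at most $M^{-2}$, so the share is at most $1/2+1/M$. Take $M$ large. $\square$

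## EC.2. Preliminaries

We use the following known facts.

- **(F1)** Log-concavity is preserved by affine maps, independent products and conditioning on convex sets.
- **(F2)** A real log-concave variable $Y$ with standard deviation $s>0$ has density at most $1/s$, and $\mathbb P(Y\ge\mathbb EY)\ge1/e$ (Lovász and Vempala 2007). Its density at the upper $p$-quantile is concave in $p$ (Bobkov 1996). Since the maximum density is at least $1/(\sqrt{12}\,s)$, the density at that quantile is at least $\min\{p,1-p\}/(4s)$.
- **(F3)** A polynomial $f$ of degree $d\le2$ in a log-concave vector satisfies $\|f\|_{L^k}\le Ck^d\|f\|_{L^2}$ for $k\ge2$ (Carbery and Wright 2001).
- **(F4)** Every log-concave vector $Y$ satisfies $\operatorname{Var}f(Y)\le C\|\operatorname{Cov}Y\|\,\mathbb E|\nabla f(Y)|^2$ for locally Lipschitz, square-integrable $f$ (Bizeul et al. 2026, Theorem 1.1).
- **(F5)** If $Y$ is log-concave and symmetric about zero, and $p\le1/2$, then the upper $p$-quantile of $\theta\cdot Y$ is convex in $\theta$ (Lagoa et al. 2005, Bobkov 2010).

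**Lemma EC.1.** *Let $\mathbb E'$ denote expectation under a distribution whose density relative to that of $X$ is at most $e^L$, where $L\ge1$. For every unit vector $u$ and symmetric matrix $A$ with $\|A\|_F=1$,*

$$\mathbb E'(u\cdot X)^4\le CL^4,\qquad\mathbb E'(X^\top AX-\operatorname{tr}A)^2\le CL^4.$$

*Proof.* For $f\ge0$, we have $\mathbb E'f\le(\mathbb E'f^L)^{1/L}\le e\,(\mathbb Ef^L)^{1/L}$. Apply (F3), noting that $\operatorname{Var}(X^\top AX)\le C$ by (F4). $\square$

## EC.3. Proof of Proposition 1

Let $T$ be a symmetric tensor of order $d\ge2$ on $\mathbb R^r$. Write $T[x]$ for its contraction with a vector $x$, and $T[x^j]$ for $j$ such contractions. For $j,k\ge1$ with $j+k=d$, the $(j,k)$ *flattening* of $T$ is its arrangement as an $r^j\times r^k$ matrix. Let $N(T)$ be the largest operator norm of a flattening. Then

$$N(T)\le\|T\|_F,\qquad\|T[x]\|_F\le N(T)\,|x|.$$

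We need three lemmas. The first bounds all flattenings of a cumulant tensor.

**Lemma EC.2.** *Let $Y$ be log-concave, let $\Gamma(s)=\log\mathbb Ee^{s\cdot Y}$, and let $\kappa_d=\nabla^d\Gamma(0)$. For $d\ge2$,*

$$N(\kappa_d)\le d!\,\big(C\|\operatorname{Cov}Y\|\big)^{d/2}.$$

*Proof.* Let $P$ be the Poincaré constant of $Y$, which is bounded by (F4). Define symmetric tensors $A_k(x)$, the Appell polynomials, by the expansion

$$e^{s\cdot x-\Gamma(s)}=\sum_{k\ge0}\langle A_k(x),s^{\otimes k}\rangle$$

near $s=0$. Then $A_0=1$ and $\mathbb EA_k(Y)=0$ for $k\ge1$. For symmetric $U$ of order $k$,

$$\partial_i\langle A_k(x),U\rangle=\langle A_{k-1}(x),U[e_i]\rangle.$$

Indeed, this holds for $U=s^{\otimes k}$ and extends by linearity. Induction with the Poincaré inequality gives $\mathbb E\langle A_k(Y),U\rangle^2\le P^k\|U\|_F^2$. Hence the $r^j\times r^k$ matrix $H_{jk}=\mathbb E[A_j(Y)A_k(Y)^\top]$ has norm at most $P^{(j+k)/2}$.

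Multiplying two copies of the expansion and taking expectations yields

$$\Gamma(s+t)-\Gamma(s)-\Gamma(t)=\log\Big(1+\sum_{j,k\ge1}(s^{\otimes j})^\top H_{jk}\,t^{\otimes k}\Big).$$

Compare the terms of degree $j$ in $s$ and $k$ in $t$, where $j+k=d$. The left side gives the $(j,k)$ flattening of $\kappa_d/(j!\,k!)$. The right side gives a sum of tensor products $H_{j_1k_1}\otimes\dots\otimes H_{j_lk_l}$, restricted to symmetric tensors, with coefficients $\pm1/l$. The sum runs over pairs of compositions of $j$ and $k$, so it has at most $2^d$ terms. Each term has norm at most $P^{d/2}$. $\square$

The second lemma recovers a direction from an exponentially small signal.

**Lemma EC.3.** *Let $T$ be symmetric of order $d\ge3$ with $N(T)\le1$. Let $w$ be a unit vector with $|T[w^d]|\ge\alpha^d$, where $0<\alpha<1$. Choose $j$ uniformly from $\{1,\dots,d-2\}$ and contract $T$ with $j$ independent standard normal vectors. Let $u$ be a uniformly chosen left singular vector of the $(1,d-j-1)$ flattening of the result. Then*

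$$\mathbb P\big(|u\cdot w|\ge\alpha^6/15\big)\ge(2r)^{-Cd^4/\alpha^{12}}.$$

*Proof.* **Step 1: one random contraction.** Let $U$ be symmetric of order between $3$ and $d$, and let $g$ be standard normal. We claim that

$$\mathbb E\,N(U[g])\le\lambda N(U),\qquad\lambda=\sqrt{2\log(2dr^d)}.\tag{5}$$

A flattening of $U[g]$ has the form $\sum_ig_iU_i$. Both $\sum_iU_iU_i^\top$ and $\sum_iU_i^\top U_i$ are Gram matrices of flattenings of $U$, so their norms are at most $N(U)^2$. The same holds for the direct sum of all flattenings of $U[g]$.

A $d_1\times d_2$ Gaussian matrix series for which these two norms are at most $v$ has expected norm at most $\sqrt{2v\log(d_1+d_2)}$ (Tropp 2015, Theorem 4.1.1). This proves (5). By Jensen's inequality, (5) also holds for an orthogonal projection of $g$.

**Step 2: the right number of contractions.** Put $\delta=\alpha^3$, $H_0=1$ and $H_i=\|T[w^i]\|_F$ for $i\ge1$. Then $H_1\le1$ and $H_{d-1}\ge\alpha^d\ge\delta^{d-2}$. Consequently, the maximum of $H_i\delta^{-i}$ over $0\le i\le d-1$ is attained at some $J\ge2$. With $H=H_J$,

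$$H_i\le\delta^{i-J}H\qquad(0\le i\le J).$$

Condition on $j=J-1$, and on the event that each of the normal vectors $g_l$ satisfies $g_l\cdot w\ge s_0:=16d\lambda/\delta^2$. These events together have probability at least $e^{-ds_0^2}/d$.

Split each $g_l$ into its component along $w$ and its independent orthogonal component. After division by $\prod_l(g_l\cdot w)$, the contracted tensor equals $T[w^j]+E$, where $E$ collects the terms that use $k\ge1$ orthogonal components. By (5),

$$\mathbb E\,N(E)\le\sum_{k=1}^j\binom jk\Big(\frac\lambda{s_0}\Big)^kH_{j-k}\le\frac H\delta\Big[\Big(1+\frac{\lambda}{s_0\delta}\Big)^j-1\Big]\le\frac H8.$$

Thus $N(E)\le H/4$ with conditional probability at least $1/2$.

**Step 3: singular vectors.** Let $A$ and $\hat A$ be the $(1,d-j-1)$ flattenings of $T[w^j]$ and $T[w^j]+E$. We have $|A^\top w|=H$ and $\|A\|_F\le H/\delta$. When $N(E)\le H/4$, it follows that $|\hat A^\top w|\ge3H/4$ and $\|\hat A\|\le2H/\delta$. By Weyl's inequality, at most $16/\delta^2$ singular values of $\hat A$ exceed $H/2$.

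Expanding $|\hat A^\top w|^2/H^2$ in the left singular vectors $u_i$ gives

$$\frac9{16}\le\frac14+\frac{64}{\delta^4}\max_i(u_i\cdot w)^2.$$

So some $u_i$ has $|u_i\cdot w|\ge\delta^2/15$. It is chosen with probability at least $1/r$. $\square$

The third lemma turns small cumulants into a tail bound with small relative error.

**Lemma EC.4.** *Let $D=B^{13}$ and $0\le v\le B^2$. Suppose that, for $1\le d\le D$, the $d$th cumulants of a real variable $Y$ and of $\sqrt v\,G$ differ by at most $d!\,B^{-7d}$. Then, for all $t$,*

$$\mathbb P(Y\ge t)\le(1+1/B)\,\mathbb P(\sqrt v\,G\ge t-1/B)+e^{-B}.$$

*Proof.* Put $A=B^5$, $s=B^{-3}$, $V=v+s^2$ and $\gamma=1/(2B)$. Call a quantity *negligible* if it is at most $\mathrm{poly}(B)e^{-B^2/2}$. The polynomial $\Gamma_D(z)=\sum_{d=1}^D\kappa_d(Y)z^d/d!$ satisfies

$$|\Gamma_D(z)-vz^2/2|\le\gamma\quad\text{for complex }|z|\le2A.$$

By Cauchy's estimate, the $k$th Taylor coefficient of $e^{\Gamma_D}$ has modulus at most $e^{2vA^2+\gamma}(2A)^{-k}$. For $k\le D$, this coefficient equals $\mathbb EY^k/k!$.

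Since $D$ is even, for real $|y|\le A$ both $\mathbb Ee^{iyY}$ and $e^{\Gamma_D(iy)}$ are within $2^{1-D}e^{2vA^2+\gamma}$ of their common Taylor polynomial of degree $D-1$. This error is negligible, as is $e^{-s^2A^2/2}$. By Fourier inversion, the density $f$ of $Y+sG$ therefore satisfies, up to a negligible error,

$$f(x)=\frac1{2\pi i}\int_{-iA}^{iA}\exp\big(\Gamma_D(z)+s^2z^2/2-zx\big)\,dz.$$

Suppose that $|x|\le B\sqrt V$, so that $|x/V|\le A$. Shift the contour to $\operatorname{Re}z=x/V$. At $z=\xi+iy$, the integrand has modulus at most

$$\exp\big(\gamma+V\xi^2/2-\xi x-Vy^2/2\big).$$

Since $V\xi^2/2-\xi x\le0$ for $\xi$ between $0$ and $x/V$, the horizontal sides are negligible. The new vertical side contributes at most $e^\gamma$ times the density of $\sqrt V G$ at $x$.

For larger $|x|$, take $k=B^2$ and apply Cauchy's estimate to $e^{\Gamma_D(z)+s^2z^2/2}$ at radius $\sqrt{k/V}\le A$. This gives $\mathbb E(Y+sG)^k\le C\sqrt k\,(kV/e)^{k/2}$. By Markov's inequality, $\mathbb P(|Y+sG|>B\sqrt V)$ is negligible.

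We conclude that $\mathbb P(Y+sG\ge t)\le e^\gamma\,\mathbb P(\sqrt VG\ge t)$ for all $t$, up to a negligible error. Finally, $\mathbb P(|sG|>1/(2B))$ is negligible, so we may remove the smoothing from both sides at the cost of a total shift of $1/B$. $\square$

**Proof of Proposition 1.** Consider the slabs $S_j=\{j/B\le h\cdot X<(j+1)/B\}$. Call $S_j$ *significant* if $|j|\le B^4$ and $\mathbb P(S_j)\ge e^{-2B}$. By (F3), the other slabs have total probability at most $e^{-B}$.

Let $X_j$ be $X$ conditioned on a significant slab. It is log-concave, and Lemmas EC.1 and EC.2 give

$$|\mathbb EX_j|\le CB,\qquad\|\operatorname{Cov}X_j-I\|_F\le CB^2,\qquad N(\kappa_d(X_j))\le d!\,(CB)^d.\tag{6}$$

For each slab with $|j|\le B^4$, estimate the conditional cumulant tensors of orders up to $D=B^{13}$ by rejection sampling. On a significant slab, the coordinate moments of order up to $2D$ are at most $e^{\mathrm{poly}(B)}$. Cumulants are polynomials in the moments, with degree at most $D$ and coefficients of total magnitude $e^{\mathrm{poly}(B)}$. By Chebyshev's inequality, $(2n)^{\mathrm{poly}(B)}$ draws therefore give Frobenius error at most $B^{-7D}/2$ on all significant slabs, with probability at least $3/4$.

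The list consists of the normalized estimated means, eigenbases of the estimated covariances, and $(2n)^{\mathrm{poly}(B)}$ independent outputs of Lemma EC.3 for each estimated cumulant of order at least three. Note that the procedure in that lemma does not depend on the scale of the tensor.

Suppose that the hypothesis of Lemma EC.4 holds for $Y=w\cdot X_j$ and $v=|w|^2$ on every significant slab. Applying that lemma at $t-(j+1)/B$ and summing over slabs gives (2). So if $(h,w)$ is not regular, the hypothesis fails for some $j$ and $d$. The corresponding estimated cumulant then deviates by at least $d!\,B^{-7d}/2$. We use (6), which the estimates also satisfy, in each of three cases.

- If $d=1$, the normalized mean $u$ has $|u\cdot w|\ge1/\mathrm{poly}(B)$.
- If $d=2$, let $M$ be the estimated covariance minus $I$, with eigenvectors $u_i$. Since $|w^\top Mw|\le\|M\|_F\,|w|\max_i|u_i\cdot w|$, one of them has $|u_i\cdot w|\ge1/\mathrm{poly}(B)$.
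- If $d\ge3$, then (6) forces $|w|\ge1/(CB^8)$. Lemma EC.3 applies to the normalized tensor and to $w/|w|$, with $\alpha=1/(CB^9)$. The repetitions produce a suitable vector with probability at least $3/4$. $\square$

## EC.4. Proof of Proposition 2

We first record the shape of $\Psi$. The function $(\theta,s)\mapsto\Psi(\theta,s^2)$ is positively homogeneous and even in $s$. It is also convex. For $q_p$ this is (F5). For $\bar q_p$ it holds because a tail mean is the largest expectation under a reweighting with density at most $1/p$.

By Lemma EC.1 applied to $(X,G)$, this function is at most $CB\,|(\theta,s)|$. Thus

$$\Psi\text{ is nondecreasing in }v\text{ and }CB\text{-Lipschitz in }(\theta,\sqrt v).\tag{7}$$

The next lemma is the approximate heat equation. All gradients are in $\theta$.

**Lemma EC.5.** *For $v>0$, let $\chi=2\,\partial_v\Psi$ and $M=\nabla^2\Psi-\chi I$. Then $|\nabla\Psi|$, $|\chi|$, $|\nabla\chi|$ and $\|M\|_F$ are at most $\mathrm{poly}(B+|\theta|+v+1/v)$.*

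*Proof.* First consider $q=q_s$ for any $s\in(0,p]$, without assuming symmetry. Let $\varphi_v$ be the normal density with variance $v$. Let $\mathbb E'$ be the reweighting proportional to $\varphi_v(q-\theta\cdot X)$, and put $\ell=(q-\theta\cdot X)/v$.

The normalizing constant is the density of $\theta\cdot X+\sqrt vG$ at $q$. By (F2), both the density of the reweighting and $\mathbb E'e^{v\ell^2/2}$ are at most $e^L$, where

$$L=C+\log(1/s)+\tfrac12\log(1+|\theta|^2/v).$$

In particular, $\mathbb E'\ell^8\le C(L/v)^4$.

Implicit differentiation of $\mathbb P(\theta\cdot X+\sqrt vG\ge q)=s$ gives

$$\nabla q=z:=\mathbb E'X,\qquad\chi=\mathbb E'\ell.$$

The gradient of $\log\varphi_v(q-\theta\cdot X)$ is $\ell\,(X-z)$. Differentiating again,

$$M=\mathbb E'\big[\ell\,\big((X-z)(X-z)^\top-I\big)\big],\qquad\nabla\chi=\mathbb E'\big[(\ell-\chi)\,\ell\,(X-z)\big].$$

For symmetric $A$ with $\|A\|_F=1$,

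$$\langle A,M\rangle=\mathbb E'\big[\ell\,\big(X^\top AX-\operatorname{tr}A-2(Az)\cdot X+z^\top Az\big)\big].$$

Lemma EC.1 and the Cauchy–Schwarz inequality now bound all four quantities by $\mathrm{poly}(L+1/v)$. This proves the claim for $q_p$. For $\bar q_p$, average over $s\in(0,p)$. The average of any fixed power of $\log(1/s)$ is $\mathrm{poly}(B)$, which also justifies differentiating under the integral. $\square$

**Step 1: the sampling rule.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For all $t$,

$$(2\Phi(t)-1)^2+(2\varphi(t))^2\ge2/\pi.\tag{8}$$

Indeed, the left side is even, equals $2/\pi$ at zero, and has derivative $4\varphi(t)\,(2\Phi(t)-1-2t\varphi(t))\ge0$ for $t\ge0$.

Choose $t_i$ with $2\Phi(t_i)-1=m_i$. By (3) and (8), the number $\lambda_i=\sqrt{Q_{ii}}/(2\varphi(t_i))$ is at most one. Draw a centered normal vector $g$ with covariance $Q$. With probability $\lambda_i$, set $a_i=\operatorname{sign}(g_i/\sqrt{Q_{ii}}+t_i)$. Otherwise, let $a_i$ be an independent sign with mean $m_i$.

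Then $\mathbb Ea_i=m_i$ and $\mathbb Ea_ig_i=Q_{ii}$. Regressing $g_j$ on $g_i$ gives $\mathbb Ea_ig_j=Q_{ij}$. Thus $m+g$ is the $L^2$ projection of $a$ onto affine functions of $g$.

Write $\xi=\Theta g$, $\tau=\operatorname{tr}\rho$ and $\theta(a)=\theta(m)+\xi+\omega$. The remainder $\omega$ is orthogonal to every affine function of $g$, and

$$|\theta(m)|^2+\tau+\mathbb E|\omega|^2\le B^2.$$

**Step 2: the remainder does not reduce $\Psi$.** Fix $v=B^{-6}$. By convexity,

$$\Psi(\theta(a),v)\ge\Psi(\theta(m)+\xi,v)+\nabla\Psi(\theta(m)+\xi,v)\cdot\omega.\tag{9}$$

Evaluate $\chi$ and $M$ at $(\theta(m)+\xi,v)$, and let $\bar\chi=\mathbb E\chi$. The Gaussian Poincaré inequality and Lemma EC.5 give $\operatorname{Var}\chi\le\eta\,\mathbb E|\nabla\chi|^2\le\mathrm{poly}(B)\,\eta$.

Apply the same inequality to each coordinate of $\nabla\Psi(\theta(m)+\xi,v)-\bar\chi\,\xi$. The sum of the variances is at most

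$$\mathbb E\big\|\big((\chi-\bar\chi)I+M\big)\rho^{1/2}\big\|_F^2\le2\tau\operatorname{Var}\chi+2\eta\,\mathbb E\|M\|_F^2\le\mathrm{poly}(B)\,\eta.$$

So the gradient in (9) is within $\mathrm{poly}(B)\sqrt\eta$, in $L^2$, of an affine function of $g$. By Step 1, the last term of (9) has expectation at least $-\mathrm{poly}(B)\sqrt\eta$.

**Step 3: replacing $\xi$ by independent noise.** Gaussian integration by parts gives

$$\frac d{ds}\,\mathbb E\,\Psi\big(\theta(m)+\sqrt s\,\xi,\ v+(1-s)\tau\big)=\tfrac12\,\mathbb E\big[\langle\nabla^2\Psi,\rho\rangle-\tau\chi\big]=\tfrac12\,\mathbb E\langle M,\rho\rangle.$$

Since $\|\rho\|_F\le\sqrt{\eta\tau}$, this has magnitude at most $\mathrm{poly}(B)\sqrt\eta$. Integrating over $s\in[0,1]$ and using Step 2,

$$\mathbb E\,\Psi(\theta(a),v)\ge\Psi(\theta(m),v+\tau)-\mathrm{poly}(B)\sqrt\eta.$$

By (7), removing $v$ from both sides costs at most $CB\sqrt v\le1/B$. $\square$

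## EC.5. Proof of Theorem 2

**Early termination.** A design with $\mu(a)\ge0$ has share at least $1/e$ by (F2), and at least $1/2$ under symmetry. If there is no such design, then after rescaling we have $\mu_0=-1$ and $\sum_{i\ge1}|\mu_i|<1$. In particular, $-2<\mu(a)<0$ for every design.

Nesterov's algorithm applies to $|a_0b_0+\Theta a|$ with an additional sign $a_0$, which we make positive by flipping all signs if necessary. If it returns a design with $|\theta(a)|\ge12/\epsilon$, then (F2) gives

$$F(a)\ge\mathbb P(\theta(a)\cdot X\ge0)-\epsilon/6,$$

which suffices in both cases. We may therefore assume that $|\theta(y)|\le R$ on all of $[-1,1]^n$.

**Creating slack.** Fix $y^*\in[-c_0,c_0]^n$ with $F(y^*)\ge p$. Put $\theta^*=\theta(y^*)$ and $t^*=-\mu(y^*)\ge1-c_0>1/5$. Since $t^*>0$, we have $p\le1-1/e$, and $p\le1/2$ under symmetry. We claim that

$$\mathbb P(\theta^*\cdot X\ge t^*+5/B)\ge(1-\epsilon/4)\,p.\tag{10}$$

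Note that $5/B\le\epsilon/(20\Lambda^2)$. There are two cases.

- If $\Lambda=1/p$, Chebyshev's inequality gives $|\theta^*|\ge\sqrt p/5$. The density of $\theta^*\cdot X$ is then at most $5/\sqrt p$, which implies (10).
- Otherwise, a shift of $5/B$ is at most $\epsilon/20$ in the original utility units. Then (10) follows from $\sigma(u-x)\ge e^{-x}\sigma(u)$ for $x\ge0$.

**Reaching a good node.** At a node $h$, put $w=\theta^*-h$. Consider grid values

$$\hat\mu\in[-t^*-2\eta,\,-t^*-\eta],\qquad\hat\tau\in[|w|^2-2\eta,\,|w|^2-\eta].$$

For these values, $(m,Q)=(y^*,0)$ is feasible in (4), with $S=ww^\top$. Call the node *good* if $(h,w)$ is regular and this instance of (4) has value at most $\eta$.

Suppose that $|w|\le R$ and the node is not good. If $(h,w)$ is not regular, Proposition 1 supplies a vector $u$ with $|u\cdot w|\ge\eta$. If the value of (4) exceeds $\eta$, then $w^\top Ww>\eta$, so an eigenvector $u$ of $W$ has $|u\cdot w|\ge\sqrt\eta\ge\eta$. In either case, some child $h'$ satisfies

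$$|\theta^*-h'|^2\le|w|^2-\eta^2.$$

This child is not discarded, since $|h'|\le|\theta^*|+|w|\le2R$. At the root $|w|\le R$, so following such children reaches a good node within $R^2/\eta^2$ steps. With $O(\log B)$ fresh repetitions of Proposition 1 at each node, all the lists on this path succeed with probability at least $0.99$.

**Rounding at a good node.** Put $p'=(1-\epsilon/2)p$. Let $\Psi=q_{p'}$ in the symmetric case, and $\Psi=\bar q_{p'}$ otherwise. We have $1/B\le\epsilon/8$ and $2e^{-B}\le\epsilon p/8$. So (2) and (10) give $\mathbb P(h\cdot X+|w|G\ge t^*+3/B)\ge p'$, and hence

$$\Psi(h,|w|^2)\ge t^*+3/B.$$

The solution of (4) has $\|S\|\le\eta$. It follows that $|\theta(m)-h|\le\sqrt\eta$, $\rho\preceq\eta I$ and $\operatorname{tr}\rho\ge|w|^2-3\eta$. By Proposition 2 and (7),

$$\mathbb E\big[\mu(a)+\Psi(\theta(a),0)\big]\ge(-t^*-2\eta)+(t^*+3/B)-1/B-\mathrm{poly}(B)\sqrt\eta\ge1/B,$$

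by our choice of $\eta$. The variable in brackets is at most $\mathrm{poly}(B)$, so it is nonnegative with probability at least $1/\mathrm{poly}(B)$. With probability at least $0.99$, some candidate therefore satisfies

$$\Psi(\theta(a),0)\ge-\mu(a).$$

In the symmetric case, this says that $F(a)\ge p'$. In general, $\theta(a)\cdot X$ conditioned on its upper tail of mass $p'$ is log-concave with mean $\Psi(\theta(a),0)$. By (F2), $F(a)\ge p'/e$. The final selection loses at most $\epsilon p/10$, which gives both guarantees.

**Running time.** The tree has depth $\mathrm{poly}(B)$. The number of children and the work at each node are $(2n)^{\mathrm{poly}(B)}$. Since $1/p\le e^B$, the final sampling step fits within the same bound. $\square$

## EC.6. Proof of Theorem 3

We obtain an error of $O(\epsilon)$ and then rescale $\epsilon$. Let $B$ be the smallest even integer above $\max\{B_0,1/\epsilon\}$, and let $\eta\le\eta_0$ be a sufficiently small inverse power of $B$. Fix an optimal design $a^*$. Each guess below is implemented by enumeration, and the best resulting candidate is selected by sampling.

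**Step 1: scale and threshold.** The vectors $b_1,\dots,b_n$ are orthogonal. Hence there are computable numbers $V_0\ge0$ and $z_i$ such that

$$|\theta(a)|^2=V_0+\sum_i|b_i|^2(a_i-z_i)^2.$$

The largest term at $a^*$ is one of $2n+1$ known numbers. So $O(n\log(2n))$ guesses suffice to rescale (1) in such a way that $1\le|\theta(a^*)|\le2$.

If $\mu(a^*)<-2/\sqrt\epsilon$, Chebyshev's inequality gives $F^*\le\epsilon$, and any design will do. Otherwise, guess the smallest $t\in\eta\mathbb Z$ with $t\ge\max\{-\mu(a^*),-2/\sqrt\epsilon\}$. By (F2) and Chebyshev's inequality,

$$\mu(a^*)\ge-t,\qquad\mathbb P\big(\theta(a^*)\cdot X\ge t+4/B\big)\ge F^*-O(\epsilon).$$

**Step 2: influential attributes.** Call attribute $i$ *large* if $|b_i|>\eta$, and *small* otherwise. At most $4/\eta^2$ large attributes have $a_i^*\ne\operatorname{sign}z_i$, where $\operatorname{sign}0=1$. We can therefore guess and fix all the large attributes.

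Among the small attributes with $\mu_ia_i^*<0$, guess one, $j$, that maximizes $|\mu_j|$, and put $\nu=|\mu_j|$. Let $a^\circ$ be $a^*$ with attribute $j$ flipped, and fix $a_j=a_j^\circ$. If no such attribute exists, put $\nu=0$ and $a^\circ=a^*$. In both cases, also fix $a_i=\operatorname{sign}\mu_i$ for all small $i$ with $|\mu_i|>\nu$.

The resulting face $\mathcal M$ of $[-1,1]^n$ contains $a^\circ$. Every free attribute has $|b_i|\le\eta$ and $|\mu_i|\le\nu$. Since $|\theta(a^\circ)-\theta(a^*)|\le2\eta$,

$$\mu(a^\circ)\ge-t+2\nu,\qquad\mathbb P\big(\theta(a^\circ)\cdot X\ge t+3/B\big)\ge F^*-O(\epsilon).\tag{11}$$

**Step 3: search.** For $m\in\mathcal M$, let $a$ have independent signs with means $m_i$. By orthogonality, $V_h(m)=\mathbb E|\theta(a)-h|^2$ is affine in $m$. Run the tree search of Section 4.4 with $R=3$, replacing (4) by

$$\min\ |\theta(m)-h|\quad\text{subject to}\quad m\in\mathcal M,\quad\mu(m)\ge-t+2\nu,\quad|V_h(m)-\hat\tau|\le\eta.$$

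If the value is at most $\eta$, sample candidates by independent rounding of $m$. Otherwise, add the unit vector $u$ along $\theta(m)-h$ to the list.

Put $w=\theta(a^\circ)-h$, and take $\hat\tau$ within $\eta$ of $|w|^2$. Then $a^\circ$ is feasible. If the value exceeds $\eta$, the optimality condition for projection onto a convex set gives $u\cdot w>\eta$.

As in Section EC.5, the search therefore reaches a node at which $(h,w)$ is regular and $|\theta(m)-h|\le\eta$. At this node, put $\tau_i=(1-m_i^2)|b_i|^2\le\eta^2$. The sum $\tau=\sum_i\tau_i$ equals $V_h(m)-|\theta(m)-h|^2$, so it is within $3\eta$ of $|w|^2$.

**Step 4: the distribution of utility.** Let $\psi:\mathbb R\to[0,1]$ vanish below $t$ and equal one above $t+1/B$, with its first three derivatives bounded by $\mathrm{poly}(B)$. Put $H(\theta)=\mathbb E\psi(\theta\cdot X)$. By (2) and (11),

$$\mathbb E\,\psi(h\cdot X+|w|G)\ge F^*-O(\epsilon).\tag{12}$$

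Write $\theta(a)-\theta(m)=\sum_i\xi_ie_i$, where the $e_i=b_i/|b_i|$ are orthonormal and terms with $b_i=0$ are omitted. The $\xi_i$ are independent and centered, with $|\xi_i|\le2\eta$ and variance $\tau_i$. Put $X_i=e_i\cdot X$.

Replace the $\xi_i$ one at a time by normal variables with the same variances. By Taylor's theorem and (F3), this changes $\mathbb EH(\theta(a))$ by at most

$$\mathrm{poly}(B)\sum_i\eta\,\tau_i\,\mathbb E|X_i|^3\le\mathrm{poly}(B)\,\eta.$$

Given $X$, the resulting noise is normal with variance $\sum_i\tau_iX_i^2$. By (F4), this quantity has mean $\tau$ and variance at most $C\eta^2\tau$. Moreover, $v\mapsto\mathbb E\psi(x+\sqrt vG)$ is $\mathrm{poly}(B)$-Lipschitz. Together with (12), these facts give

$$\mathbb EH(\theta(a))\ge F^*-O(\epsilon)-\mathrm{poly}(B)\,\eta.$$

By isotropy, $|\nabla H|$ and $\|\nabla^2H\|$ are at most $\mathrm{poly}(B)$. Resampling one attribute moves $\theta(a)$ by at most $2\eta$ along $e_i$. The Efron–Stein inequality and Taylor's theorem therefore give

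$$\operatorname{Var}H(\theta(a))\le C\eta^2\,\mathbb E|\nabla H|^2+\mathrm{poly}(B)\,\eta^2\tau\le\mathrm{poly}(B)\,\eta^2.$$

Thus $H(\theta(a))\ge F^*-O(\epsilon)$ with probability at least $0.99$.

**Step 5: the mean utility.** Feige (2006) proves that independent nonnegative variables $Y_i$ with means at most one satisfy

$$\mathbb P\Big(\sum_iY_i<\sum_i\mathbb EY_i+1\Big)\ge\frac1{13}.$$

If $\nu>0$, apply this to $Y_i=(|\mu_i|-\mu_ia_i)/(2\nu)$ over the free attributes. It gives $\mu(a)\ge\mu(m)-2\nu\ge-t$ with probability at least $1/13$. If $\nu=0$, the same inequality holds surely.

With probability at least $1/13-0.01$, the conclusions of Steps 4 and 5 both hold. In that case,

$$F(a)\ge\mathbb P\big(\theta(a)\cdot X\ge t\big)\ge H(\theta(a))\ge F^*-O(\epsilon).$$

A constant number of repetitions of the rounding suffices. The number of guesses and the time for each tree search are $(2n)^{\mathrm{poly}(1/\epsilon)}$. $\square$
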